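\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ms}{\texttt{MirrorSearch}}
\newcommand{\hs}{\texttt{HessianSplit}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Overlapping Community Detection from Symmetry:\\ Exchangeable Non-Spherical Memberships\\ and the Exceptions $k=3,5,8,9$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Provable methods for overlapping community detection usually assume pure nodes, memberships that spread out to the boundary of the simplex, or a parametric membership law. We show that symmetry can take the place of these assumptions. Consider the mixed membership stochastic blockmodel with $k\ge3$ communities, an invertible interaction matrix, and memberships drawn from an unknown exchangeable law. If $k\notin\{3,5,8,9\}$, the memberships are identifiable, up to relabelling and one signed scale factor, if and only if the law is not rotation invariant. The statement fails for each of the four excluded values. For the remaining $k$, a single random graph on $n$ nodes determines the memberships, up to the same ambiguity, with entrywise error of order $\sqrt{\log n/n}$. The constant is polynomial in $k$, in the inverse distance of the law from rotation invariance, and in the inverse least singular value of the interaction matrix. This estimator uses exhaustive search. If the $m$th moments are not rotation invariant and $k\ge100m$, a polynomial-time spectral algorithm attains the same rate in $n$, with a constant polynomial in $k^m$ and in the corresponding inverse parameters. A statistical query lower bound shows that, for algorithms of that class, the exponent of $k$ must grow linearly with $m$.
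\end{abstract}

\section{Introduction}
The \emph{Mixed Membership Stochastic Blockmodel (MMSB)} of \citet{airoldi} describes a network with $n$ nodes and $k$ overlapping communities. Node $i$ has a membership vector $\theta^i$ in the unit simplex of $\R^k$. These vectors are the rows of a matrix $\Theta$, and the expected edge weights are the entries of
\begin{equation}\label{model}
P=\Theta B\Theta^T,
\end{equation}
where $B$ is a $k\times k$ community interaction matrix. The matrix $P$ does not change if we replace $\Theta$ by $\Theta M^T$ and $B$ by $M^{-T}BM^{-1}$. Every recovery guarantee therefore needs an assumption that singles out the true communities. The usual one is that each community has a \emph{pure node}, which belongs to no other community.

\citet{mv} asked for a guarantee without this assumption. They draw the rows of $\Theta$ from a Dirichlet distribution with equal parameters and recover $\Theta$ approximately from $P$ by linear programming. Their proof uses the almost pure nodes that appear in a large enough sample. For a fixed Dirichlet parameter this takes a number of nodes that is at least exponential in $k$, and for a law that stays away from the corners of the simplex it never happens.

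Their distribution has a second property: it is \emph{exchangeable}, that is, invariant under relabelling of the communities. We show that this property is nearly enough by itself. An exchangeable point cloud has a mirror for every pair of communities. A second set of communities would supply a second set of mirrors, and in all but four dimensions two such sets generate a dense subgroup of the orthogonal group.

\textbf{Our Contributions:} Throughout, $B$ is invertible and the membership law is unknown.
\begin{enumerate}
\item For $k\ge3$ outside $\{3,5,8,9\}$, an exchangeable law is identifiable, up to relabelling and one signed scale factor, exactly when it is not rotation invariant. For each excluded $k$ there are counterexamples, which come from a dihedral group and from $H_4$, $E_7$ and $E_8$.
\item Outside those four values, every exchangeable law at distance $\gamma>0$ from rotation invariance allows entrywise recovery from one noisy graph, up to the same ambiguity. The number of nodes is polynomial in $k$, $1/\gamma$ and $\norm{B^{-1}}$, and the estimator takes time $n^{O(k^2)}$. The scale factor is recovered too if $\Theta$ has one zero entry and one entry of at least $3/k$.
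\item If the $m$th moments are not rotation invariant and $k\ge100m$, a polynomial-time algorithm succeeds with a number of nodes polynomial in $k^m$, $\norm{B^{-1}}$ and the inverse of the moment asymmetry. Statistical query algorithms need $k^{\Omega(m)}$ resources on some such laws, even though $\gamma$ is at least of order $k^{-5/2}$.
\end{enumerate}

\textbf{Existing Provable Methods:} Geometric methods locate the simplex from the extreme points of the data. \citet{mao} and \citet{jin} use pure nodes. \citet{rubin} prove that a minimum-volume enclosing polytope is consistent for Dirichlet memberships. \citet{huang} prove identifiability under the \emph{sufficiently scattered} condition, and \citet{barbarino} prove robustness under an expanded form of it. That condition requires the convex hull of the memberships to contain the ball inscribed in the simplex. For exchangeable laws and non-exceptional $k$, our identifiability theorem applies as soon as the support is \emph{not contained} in this ball, and it also applies to every non-spherical law inside the ball. The geometric methods do not need exchangeability, so neither assumption implies the other.

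Moment methods use the form of the law. \citet{anandkumar} and \citet{hopkins} treat Dirichlet memberships, and \citet{anderson} learn a simplex from uniform samples through the third moment. For those laws their guarantees are more explicit than ours. The third central moment of any exchangeable law on the simplex is a multiple of one fixed tensor, so the case $m=3$ of our algorithmic result is within reach of their techniques. At higher orders the moment tensor has many unknown coefficients and need not have low rank.

Our identifiability theorem is an analogue of the theorem of \citet{comon} for independent component analysis, with exchangeability in place of independence and spherical laws in place of Gaussians. \citet{rohe} apply independence and a kurtosis condition to network factor models, and \citet{mesters} relax independence to zero patterns in moment or cumulant tensors. We impose no such pattern.

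We borrow several tools. \citet{eaton} proved that an infinite irreducible reflection group is dense in the orthogonal group, and our qualitative theorem combines this fact with the classification of finite reflection groups. Most of our work goes into a quantitative version with polynomial dependence on the dimension, and into the algorithm. Shrinking rotations by commutators is familiar from the Solovay--Kitaev theorem \citep{dawson}. Hessians and eigenmatrices were used for independent sources by \citet{yeredor} and \citet{cardoso}. The lower bound adapts the hidden-direction construction of \citet{dks}.

\textbf{Notation:} We write $e$ for the all-ones vector and $e_a$ for the coordinate vectors. The symbols $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_{\max}$ denote the Euclidean or spectral norm, the Frobenius norm and the largest absolute entry. Let $V=e^\perp\subset\R^k$, let $d=k-1$, and let $J=I-ee^T/k$ be the projection onto $V$. The group $S_k$ of permutation matrices is viewed as a subgroup of the orthogonal group $O(V)$. For a unit vector $r$, let $R_r=I-2rr^T$. The transpositions are the reflections $R_r$ with $r$ in the set of \emph{roots}
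\[
\Phi=\{(e_a-e_b)/\sqrt2: a\ne b\}.
\]
We write $W_1$ for the Wasserstein distance between the laws of two real random variables. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Proposed Work}
\subsection{Problem Formulation}
Let $\mu$ be an exchangeable law on the unit simplex, let $\theta\sim\mu$, and let $\nu$ be the law of $x=\theta-e/k\in V$. Then $\norm{x}\le1$, $\E x=0$ and $\E xx^T=\sigma^2J$ for some $0\le\sigma\le k^{-1/2}$. We call $\mu$ \emph{spherical} if $\nu$ is invariant under $O(V)$. With $u,v$ ranging over the unit vectors of $V$, define
\[
\gamma=\max_{u,v}W_1(\ip ux,\ip vx),\qquad
\gamma_m=\max_{u,v}\big(\E\ip ux^m-\E\ip vx^m\big).
\]
A bounded law is determined by the moments of its projections. Hence $\mu$ is non-spherical if and only if $\gamma>0$, and if and only if $\gamma_m>0$ for some $m\ge3$. Also $\gamma_m/m\le\gamma\le2\sigma$. We compare two laws through the metric
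\[
\rho(\nu,\nu')=\max_u W_1(\ip ux,\ip u{x'}),\qquad x\sim\nu,\ x'\sim\nu'.
\]

The rows of $\Theta$ are drawn independently from a law on the simplex whose $\rho$-distance from $\mu$ is at most $\eta$. The main case is $\eta=0$. The matrix $B\in[0,1]^{k\times k}$ is symmetric and invertible, and $\lambda=\min\{1,1/\norm{B^{-1}}\}$. We observe a symmetric matrix $A$ with zero diagonal. Given $\Theta$, its entries above the diagonal are independent, lie in $[0,1]$, and have means $P_{ij}$. This covers exact weights, averages of several random graphs, and a single unweighted random graph. We ask:
\begin{center}
\textit{Given $A$ and $k$, but neither $\mu$ nor $B$, when can we recover $\Theta$?}
\end{center}

\textbf{Identifiability:} Exchangeability cannot detect a change of basis of the form
\begin{equation}\label{trivial}
M=\Pi\,(tJ+ee^T/k),\qquad \Pi\in S_k,\ t\ne0.
\end{equation}
Such a matrix relabels the communities and multiplies all the deviations $\theta_a-1/k$ by the same number. We call $\mu$ \emph{identifiable} if every invertible $M$ for which $M\theta$ has an exchangeable law on the simplex is of the form \eqref{trivial}. Correspondingly, we call a score matrix $Z\in\R^{n\times k}$ \emph{$\epsilon$-accurate} if, for some sign and some $\Pi\in S_k$,
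\[
\norm{\pm\sigma Z\Pi-(\Theta-ee^T/k)}_{\max}\le\epsilon .
\]

\subsection{Recovery Algorithms}
Both algorithms begin with a spectral embedding. Subtract from each column of $A$ its mean, take the $d$ leading left singular vectors, and multiply them by $\sqrt n$. After fixing any isometry between $\R^d$ and $V$, the rows of this matrix are points $y_1,\dots,y_n\in V$. They are approximately a scaled orthogonal image of the centred memberships, and it remains to find the orthogonal map. Algorithm~\ref{alg1} searches for the position of the mirrors in time $n^{O(k^2)}$.

\begin{algorithm}[ht]
\caption{\ms}\label{alg1}
\textbf{Input:} Points $y_1,\dots,y_n\in V$\qquad\textbf{Output:} Score matrix $Z$
\begin{algorithmic}[1]
\State Let $\nu_y$ be the empirical law of the points.
\State Minimize $\max_{r\in Q\Phi}\rho(R_r\nu_y,\nu_y)$ over $Q$ in a $(1/n)$-net of $O(V)$, evaluating $\rho$ on a $(1/n)$-net of directions. Call the minimizer $\hat Q$.
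\State Let row $i$ of $Z$ be $\hat Q^Ty_i$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg2} avoids the search. It uses the fact that the Hessian of a symmetric polynomial of degree $m$ is a diagonal matrix plus a matrix of rank at most $m$. The low-rank part may be much larger than the diagonal part, so we first bound it with a Cayley transform. Let $H$ be a symmetric operator on $V$. Let $[z-s,z+s]$ be the interval from its $\lceil d/4\rceil$th smallest to its $\lceil d/4\rceil$th largest eigenvalue. Define
\begin{equation}\label{cayley}
U=(H-z+\mathrm is)(H-z-\mathrm is)^{-1},\qquad T(H)=s\Big(U-\frac{\tr U}{d}I\Big),
\end{equation}
with $T(H)=0$ if $s=0$. We regard $\operatorname{Re}T$ and $\operatorname{Im}T$ as vectors in the space of traceless symmetric operators on $V$, with the Frobenius inner product, and set
\[
\mathcal K(H)=\operatorname{Re}T\otimes\operatorname{Re}T+\operatorname{Im}T\otimes\operatorname{Im}T .
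\]

\begin{algorithm}[ht]
\caption{\hs}\label{alg2}
\textbf{Input:} Points $y_1,\dots,y_n\in V$, order $m$\qquad\textbf{Output:} Score matrix $Z$
\begin{algorithmic}[1]
\State Draw $n$ uniform unit vectors $u\in V$. For each, form $\hat H(u)=\frac1n\sum_i\ip u{y_i}^{m-2}y_iy_i^T$.
\State Let $L_1,\dots,L_d$ be leading orthonormal eigenvectors of the average of the $\mathcal K(\hat H(u))$.
\State Draw $L$ uniformly from their span, subject to $\norm L_F^2=1-2/k$.
\State Let $f$ be a leading unit eigenvector of $\sum_j(LL_j-L_jL)(LL_j-L_jL)^T$, and form
$$N=\begin{pmatrix}L&f/\sqrt k\\ f^T/\sqrt k&0\end{pmatrix}.$$
\State Repeat steps 3 and 4 $n$ times, and keep the $N$ whose smallest eigenvalue gap is largest.
\State Let $(\hat v_a,t_a)\in V\times\R$, $a\in[k]$, be its unit eigenvectors with $t_a\ge0$. Set $Z_{ia}=\ip{\hat v_a}{y_i}$.
\end{algorithmic}
\end{algorithm}

To turn scores into memberships, change the sign of $Z$ if necessary so that an entry of largest absolute value is positive, and set
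\begin{equation}\label{calib}
\hat\Theta_{ia}=\frac1k\Big(1+\frac{Z_{ia}}{|\min_{j,b}Z_{jb}|}\Big).
\end{equation}

\section{Theoretical Guarantees}
Call $k\ge3$ \emph{regular} if $k\notin\{3,5,8,9\}$. Let $n\ge2$ and write $\xi=\eta+\sqrt{\log n/n}$. Our first two theorems say when the communities are determined and how many nodes suffice to find them.

\begin{theorem}\label{ident}
If $k$ is regular, an exchangeable law is identifiable if and only if it is not spherical. For each $k\in\{3,5,8,9\}$ there is a non-spherical exchangeable law with a smooth density that is not identifiable.
\end{theorem}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Suppose that $k$ is regular, $\gamma>0$, and
\[
\epsilon:=\Big(\frac{k}{\gamma\lambda}\Big)^{C}\xi\le1 .
\]
Then \ms\ returns $\epsilon$-accurate scores with probability at least $1-1/n$.
\end{theorem}

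Two entries of $\Theta$ are enough to remove the scale factor.

\begin{cor}\label{theta}
Let $k\ge4$ and let $Z$ be $\epsilon$-accurate with $\epsilon\le1/(8k)$. Suppose that some entry of $\Theta$ is at least $3/k$ and that its smallest entry $\theta_{\min}$ is at most $1/(4k)$. Then \eqref{calib} satisfies
\[
\min_{\Pi\in S_k}\norm{\hat\Theta\Pi-\Theta}_{\max}\le2k(\epsilon+\theta_{\min}).
\]
In particular, suppose that $k$ is regular, $\eta=0$, and both $\Pr(\theta_1=0)$ and $\Pr(\theta_1\ge3/k)$ are at least $p>0$. Then, with probability at least $1-2/n$, \ms\ followed by \eqref{calib} has error at most $(k/(p\lambda))^C\sqrt{\log n/n}$, whenever this bound is at most one.
\end{cor}

The next result gives an efficient algorithm.

\begin{theorem}\label{fast}
There is an absolute constant $C$ with the following property. Suppose that $m\ge3$, $k\ge100m$, $\gamma_m>0$, and
\[
\epsilon:=\Big(\frac{k^m}{\gamma_m\lambda}\Big)^{C}\xi\le1 .
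\]
Then \hs, which runs in time polynomial in $n$ and $k$, returns $\epsilon$-accurate scores with probability at least $1-1/n$.
\end{theorem}

When $k<100m$, \ms\ runs in time $n^{O(m^2)}$. So for each fixed $m$, the two theorems together give a polynomial-time method for all regular $k$.

The factor $k^{O(m)}$ has a counterpart for \emph{statistical query} algorithms on the embedded points. Such an algorithm adaptively chooses functions from $V$ to $[-1,1]$ and receives their expectations up to an adversarial error $\tau$. Let $v_a=Je_a/\norm{Je_a}$ be the direction of community $a$.

\begin{theorem}\label{sq}
For each $m\ge3$ there is $c_m>0$ such that, for all sufficiently large $k$, some exchangeable law with $\gamma\ge c_mk^{-5/2}$ and $\gamma_m\ge c_mk^{-2m}$ has the following property. Let $Q$ be uniform in $O(V)$. Suppose that an algorithm makes $q$ queries of tolerance $\tau$ to the law of $Qx$ and, with probability at least $1/2$, finds a unit vector $\hat v$ with $\max_a|\ip{\hat v}{Qv_a}|\ge1/2$. Then $q/\tau^2\ge c_mk^m$.
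\end{theorem}

Identifiability also holds when the rows of $\Theta$ have the form $\omega_iD\theta^i$, with arbitrary degree parameters $\omega_i>0$ and a positive diagonal matrix $D$ of community scales. In that model $D$ is absorbed into the change of basis, and only the ray through each $\theta^i$ is available.

\begin{cor}\label{degree}
Let $k$ be regular. Let $\mu$ be exchangeable and non-spherical, and suppose that it gives zero mass to every proper linear subspace of $\R^k$. Suppose that $M$ is invertible and that $M\theta$ is almost surely a positive multiple of a vector in the simplex whose law is exchangeable. Then $M$ is a positive multiple of a matrix of the form \eqref{trivial}.
\end{cor}

The main ingredient of Theorem~\ref{main} is a near-identifiability statement: a complete set of approximate mirrors lies close to the true set, with a loss that is only polynomial in the dimension.

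\begin{theorem}\label{stable}
Let $k$ be regular and let $\mu$ be exchangeable with $\gamma>0$. For every $Q\in O(V)$,
\[
\min_{g\in\pm S_k}\norm{Q-g}\le\Big(\frac k\gamma\Big)^C\max_{r\in Q\Phi}\rho(R_r\nu,\nu).
\]
\end{theorem}

Appendix~\ref{appA} proves Theorems~\ref{ident} and~\ref{stable} and Corollary~\ref{degree}. Appendix~\ref{appB} analyzes \hs\ with exact moments, and Appendix~\ref{appC} analyzes the embedding. Appendix~\ref{appD} combines these results into the recovery guarantees and proves Theorem~\ref{sq}.

\section{Examples}\label{examples}
\textbf{A simple test:} Let $p=\Pr(\theta_1\ge3/k)>0$, and compare the directions $v_1$ and $-v_1$. We always have $-x_1\le1/k$, whereas $x_1\ge2/k$ with probability $p$. Testing against $(t-1/k)_+$ and against $t^m$, and using $\norm{Je_1}\le1$, gives
\begin{equation}\label{test}
\gamma\ge p/k,\qquad \gamma_m\ge k^{-m}\quad\text{for odd }m\ge\log_2(2/p).
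\end{equation}
For $k\ge4$ this applies to every exchangeable law with full support, such as a nondegenerate exchangeable logistic-normal law or a mixture of equal-parameter Dirichlet laws.

\textbf{Dirichlet memberships:} Fix the common parameter $\alpha$. The density of $k\theta_1$ is at least $c_\alpha t^{\alpha-1}$ on $(0,3.5)$, uniformly in $k\ge4$. So $p$ is bounded below, and $k\theta_{\min}=O_\alpha((\log n/n)^{1/\alpha})$ with probability at least $1-1/n$. For regular $k$, Corollary~\ref{theta} then gives any fixed accuracy in the model of \citet{mv} with a number of nodes polynomial in $k/\lambda$.

\textbf{Heavily mixed memberships:} Let $k$ be even, and let each node divide its membership equally among $k/2$ random communities. No membership exceeds $2/k$ and all odd central moments vanish. The fourth moment is $\sigma^4$ along $v_1$ and $2\sigma^4(k-1)/k$ along a root, where $\sigma^2=1/(k(k-1))$. Thus $\gamma_4\ge k^{-4}/2$, and Theorem~\ref{fast} gives accurate scores with $m=4$ once $k\ge400$.

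\section{Conclusions}
For exchangeable memberships and an invertible interaction matrix, rotation invariance is the only obstacle to identifying the communities up to relabelling and scale, except when $k$ is $3$, $5$, $8$ or $9$. Our exponents are not optimized, and the constant in Theorem~\ref{stable} is not explicit because one step uses compactness. The error bounds tolerate only small departures from exchangeability, and for degree corrections and unequal community scales we prove identifiability without a rate. Rates in that setting, and sharp bounds for sparse graphs, remain open.

\appendix
\section*{Appendix}

\section{Reflection Group Analysis}\label{appA}
We use the following standard facts \citep{fulton,humphreys}.
\begin{itemize}
\item The representations $V$ and $\Lambda^2V\cong\mathfrak{so}(V)$ of $S_k$ are irreducible.
\item The orthogonal maps of $V$ that preserve $\Phi$ form the group $\pm S_k$.
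\item A finite irreducible reflection group of rank $d\ge2$ has type $A_d$, $B_d$ or $D_d$, or is dihedral ($d=2$), or is one of $H_3,F_4,H_4,E_6,E_7,E_8$, where the subscript is the rank.
\end{itemize}
We also use the identity
\begin{equation}\label{frame}
\sum_{r\in\Phi}rr^T=kJ .
\end{equation}

\begin{lemma}\label{group}
Let $k$ be regular, and let $G\supseteq S_k$ be generated by reflections of $V$. If $G$ is infinite, it is dense in $O(V)$. If $G$ is finite and $k\ne4$, then $G=S_k$. If $G$ is finite and contains $R_r$ for every $r\in Q\Phi$, where $Q\in O(V)$, then $Q\Phi=\Phi$.
\end{lemma}
\begin{proof}
If $G$ is infinite, its closure is a compact Lie group with a nonzero Lie algebra. This algebra is invariant under $S_k$, so it equals $\mathfrak{so}(V)$. The closure contains a reflection, so it is $O(V)$.

Let $G$ be finite. It is irreducible, and $d\notin\{2,4,7,8\}$. It is not $E_6$, whose order $51840$ is not divisible by $7$. It is not $H_3$, which has no element of order $4$. If it has type $A_d$, then $G=S_k$ by comparing orders, and its reflections are the transpositions.

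In types $B_d$ and $D_d$, an angle of $60^\circ$ occurs only between roots of the form $(\pm\varepsilon_i\pm\varepsilon_j)/\sqrt2$, where $\varepsilon_1,\dots,\varepsilon_d$ is an orthonormal basis. So every vector of $\Phi$ has this form. The $d$ roots $(e_1-e_a)/\sqrt2$ are pairwise at $60^\circ$. Their supports $\{i,j\}$ are therefore $d$ distinct, pairwise intersecting edges on $d$ vertices. A star has at most $d-1$ edges, so the edges form a triangle and $k=4$. There are then only twelve roots of this form, so both $\Phi$ and $Q\Phi$ consist of all of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ident}]
Let $k$ be regular, let $\mu$ be non-spherical, and let $M\theta$ be exchangeable on the simplex. Since $\sigma>0$, the support of $\mu$ spans $\R^k$, so $e^TM=e^T$. Comparing means gives $Me=e$. Comparing covariances shows that $M$ acts on $V$ as $tQ^T$ with $t>0$ and $Q\in O(V)$. Then $\nu$ is invariant under $R_r$ for all $r\in\Phi\cup Q\Phi$. The symmetry group of $\nu$ is closed and is not $O(V)$. By Lemma~\ref{group}, $Q\Phi=\Phi$. Hence $Q\in\pm S_k$ and $M$ has the form \eqref{trivial}.

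Conversely, suppose that $\nu$ is invariant under some $g\in O(V)\setminus\pm S_k$. Extend $g$ to $\R^k$ by $ge=e$. Then $g\theta\sim\mu$, so $\mu$ is not identifiable. This covers spherical laws.

For $k=3,5,8,9$, the reflection group $S_k$, of type $A_d$, is contained in a finite reflection group $G$ of the same rank: the dihedral group of order $18$, $H_4$, $E_7$ and $E_8$ respectively \citep{douglass}. Their orders are $18$, $14400$, $2903040$ and $696729600$, each larger than $2\cdot k!$. Let $\nu$ be the $G$-average of a smooth density supported in a tiny ball around a short nonzero vector. It is exchangeable, non-spherical, and invariant under an element outside $\pm S_k$.
\end{proof}

In these counterexamples $g$ is orthogonal. So for $B=I$, the matrices $\Theta$ and $\Theta g^T$ have the same law and give the same $P$, and even knowledge of $\mu$ and $B$ cannot separate them.

\begin{proof}[Proof of Corollary~\ref{degree}]
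Let $G$ be the group of matrices $g$ with $|\det g|=1$ for which $g\theta/\norm{g\theta}$ has the law of $\theta/\norm\theta$. It is closed and contains both $S_k$ and $M^{-1}S_kM$. If it were unbounded, some sequence $g_j/\norm{g_j}$ would converge to a singular matrix $h\ne0$. As $h\theta\ne0$ almost surely, $\mu$ would be carried by the range of $h$, a contradiction. So $G$ is compact.

The Haar average $f=\int g^Te\,dg$ is fixed by every $g^T$. It is nonzero, because $e^Tg\theta>0$ almost surely for each $g\in G$. Invariance under the two subgroups shows that $f$ is parallel both to $e$ and to $M^Te$. So $M^Te=te$ with $t>0$, and Theorem~\ref{ident} applies to $M/t$.
\end{proof}

For the rest of this section $k$ is regular and $\gamma>0$. Note that $\gamma\le2\sigma\le1$, so $k/\gamma\ge4$ and constant factors can be absorbed into powers of $k/\gamma$. Define the \emph{cost} of $g\in O(V)$ by
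\[
\ell(g)=\rho(g\nu,\nu)=\max_uW_1(\ip ux,\ip{gu}x).
\]
Then $\ell(gh)\le\ell(g)+\ell(h)$, $\ell(g^{-1})=\ell(g)$, $\ell(g)\le\norm{g-I}$, and $\ell=0$ on $S_k$. A \emph{planar rotation} rotates a two-dimensional subspace and fixes its orthogonal complement. We show in turn that a full circle of planar rotations is costly, that one small rotation is costly, and that wrong mirrors generate a small rotation in a bounded number of steps.

\begin{lemma}\label{circle}
Let $(g_t)$ be the group of rotations of a plane $E\subset V$. Then $\max_t\ell(g_t)\ge2\psi$, where $\psi=c\gamma^2/k^2$.
\end{lemma}
\begin{proof}
Let $u,v$ attain $\gamma$. The permutations of $u$ average to zero, so we may assume $\ip uv\ge0$. Let $\omega\in\Lambda^2V$ be the unit bivector of $E$. By irreducibility, the average of $\ip{\Pi\omega}{u\wedge v}^2$ over $\Pi\in S_k$ is $\norm{u\wedge v}^2/\dim\Lambda^2V$. So for some $\Pi$, the number $b=\ip{\Pi\omega}{u\wedge v}$ satisfies
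\[
b^2\ge(1-\ip uv^2)/k^2\ge(1-\ip uv)/k^2 .
\]
The function $t\mapsto\ip{\Pi g_t\Pi^{-1}u}{v}$ equals a constant plus $a\cos t+b\sin t$, with $a^2+b^2\le1$. Its maximum exceeds its value at zero by $\sqrt{a^2+b^2}-a\ge b^2/2$. Thus one rotation, of cost at most $\max_t\ell(g_t)$, multiplies $1-\ip uv$ by at most $1-1/(2k^2)$. After $j=\lceil2k^2\log(8/\gamma^2)\rceil\le Ck^2/\gamma$ such steps, $u$ has moved to within $\gamma/2$ of $v$. The triangle inequality gives $\gamma\le j\max_t\ell(g_t)+\gamma/2$.
\end{proof}

\begin{lemma}\label{small}
A planar rotation $g$ through an angle $\varphi\in(0,1/4]$ has $\ell(g)\ge\varphi\,(\gamma/k)^C$.
\end{lemma}
\begin{proof}
Let $E$ be the plane of $g$. Suppose first that $\varphi\le\psi$. Every rotation of $E$ is within $\psi$ of a power $g^j$ with $0\le j\le2\pi/\varphi$. By Lemma~\ref{circle}, $2\psi\le(2\pi/\varphi)\ell(g)+\psi$, so
\begin{equation}\label{tiny}
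\ell(g)\ge\varphi\psi/(2\pi).
\end{equation}

Now let $\varphi>\psi$. For $r\in\Phi$, let $\kappa_r$ be the length of its projection onto $E$. We claim that some root has $\kappa_r^2(1-\kappa_r^2)\ge c/k$. By \eqref{frame}, $\sum_r\kappa_r^2=2k$. Distinct roots are at least $1$ apart. Those with $\kappa_r^2>0.99$ therefore project to points of the unit disc that are at least $0.8$ apart, and comparing areas shows that there are at most $12$ of them. For $k\ge12$ the other roots contribute at least $k$ to the sum, so one of them has $1/k\le\kappa_r^2\le0.99$. For each $4\le k<12$, the function $\max_r\kappa_r^2(1-\kappa_r^2)$ is continuous in $E$. It is positive, since otherwise $E$ would be invariant under $S_k$. Compactness proves the claim.

For this root let $h=R_rgR_r$. In the three-dimensional space $E+\R r$, the maps $g$ and $h$ are rotations through $\varphi$. The angle $\beta$ between their axes has $|\sin\beta|=2\kappa_r\sqrt{1-\kappa_r^2}$. The commutator $g'=ghg^{-1}h^{-1}$ is a rotation of the same space, so it is again a planar rotation, say through $\varphi'$. Unit quaternions $p,q$ satisfy $|pqp^{-1}q^{-1}-1|=|pq-qp|$, which gives
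\[
\sin(\varphi'/4)=\sin^2(\varphi/2)\,|\sin\beta| .
\]
Hence $c\varphi^2/\sqrt k\le\varphi'\le\varphi/2$, while $\ell(g')\le4\ell(g)$. Repeat this step until the angle is at most $\psi$, which takes at most $\log_2(1/\psi)$ steps. The last rotation has angle at least $c\psi^2/\sqrt k$ and cost at most $\psi^{-2}\ell(g)$. Applying \eqref{tiny} to it gives $\ell(g)\ge c\psi^5/\sqrt k$.
\end{proof}

Given $Q\in O(V)$, let $\delta=\max_{r\in Q\Phi}\dist(r,\Phi)$. A \emph{word} is a product of elements of $S_k$ and reflections $R_r$ with $r\in Q\Phi$.

\begin{lemma}\label{word}
If $\delta>0$, some word of length at most $C$ is a planar rotation through an angle in $[\delta k^{-6},1/4]$.
\end{lemma}
\begin{proof}
Call a unit vector \emph{reachable} if it is the image of a vector of $\Phi\cup Q\Phi$ under a word whose length is bounded by an absolute constant. Its reflection is then also a word of bounded length, because $R_{gw}=gR_wg^{-1}$. The product $R_wR_{w'}$ is a planar rotation through twice the angle between $w$ and $w'$. So it suffices to find two reachable vectors whose distance lies in $[\delta k^{-6},0.1]$.

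Let $r\in Q\Phi$ attain $\delta$. If $\delta\le0.1$, take $r$ and its nearest root. Assume from now on that $0.1<\delta\le2$.

\emph{Bounded $k$.} Fix $k$ and a root $r_0$. For each $Q$ with $\delta\ge0.1$, the words are dense in $O(V)$ by Lemma~\ref{group}. So some word $g$ satisfies
\begin{equation}\label{window}
0.04<\norm{gr_0-r_0}<0.06 .
\end{equation}
For a given word this condition is open in $Q$, and the set of $Q$ with $\delta\ge0.1$ is compact. Finitely many words therefore suffice. This proves the lemma for all regular $k$ below any absolute constant.

The same argument gives a fact that we need below. In $\R^{1200}$, let $r'$ be a unit vector with zero sum at distance at least $0.09$ from the roots. Then $S_{1200}$ and $R_{r'}$ generate a dense group by Lemma~\ref{group}. So \eqref{window} holds for some product $g$ of these generators whose length is bounded independently of $r'$.

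\emph{Large $k$.} Let $S=\{a:|r_a|>0.03\}$, so that $|S|\le1200$. If two coordinates outside $S$ differ by at least $k^{-5}$, swapping them moves $r$ by a distance in $[k^{-5},0.1]$, and we are done. Otherwise
\[
r=z+te+f,
\]
where $z$ is supported on $S$ and $\norm f_\infty\le k^{-5}$. Since $e^Tr=0$, we have $|t|\le C/k$ and $e^Tz=-kt+O(k^{-4})$. There are two cases.

Suppose that $kt^2\ge k^{-2}$. Let $\Pi$ move $S$ to a disjoint set. Then
\[
\ip r{\Pi r}=2t\,e^Tz+kt^2+O(k^{-4})=-kt^2+O(k^{-4}).
\]
The reachable vectors $\Pi r$ and $R_r\Pi r$ are at distance $2|\ip r{\Pi r}|$. For large $k$ this lies in $[k^{-2},C/k]$, as required.

Suppose instead that $kt^2<k^{-2}$. Then $\norm{te}\le1/k$ and $e^Tz=O(k^{-1/2})$. So $r$ is within $O(k^{-1/2})$ of a unit vector $r'$ with zero sum that is supported on a set of $1200$ coordinates. For large $k$, $r'$ is at distance at least $0.09$ from the roots. Take the product $g$ provided above for these coordinates, and replace each factor $R_{r'}$ by $R_r$. This changes $g$ by $O(k^{-1/2})$. For large $k$ we obtain a word of bounded length that moves a root by a distance in $[0.03,0.07]$.
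\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}]
Let $\ell_*=\max_{r\in Q\Phi}\ell(R_r)$. The word in Lemma~\ref{word} costs at most $C\ell_*$, so Lemma~\ref{small} gives $\delta\le(k/\gamma)^C\ell_*$. If $\delta\ge0.1$, then $\norm{Q-I}\le2\le20\delta$ and we are done.

Otherwise, send each $r\in\Phi$ to the root nearest to $Qr$. This changes inner products by less than $0.2$. Inner products of roots are multiples of $1/2$, so they are preserved. The map therefore extends to an orthogonal map $g$ that preserves $\Phi$, and $g\in\pm S_k$. By \eqref{frame},
\[
\norm{Q-g}_F^2=\frac1k\sum_{r\in\Phi}\norm{(Q-g)r}^2\le k\delta^2 .\qedhere
\]
\end{proof}

\section{Hessian Analysis}\label{appB}
In this section $m\ge3$ and $k\ge100m$. For $u\in\R^k$ let
\[
F(u)=\frac{\E\ip ux^m}{m(m-1)},\qquad H(u)=\nabla^2F(u)=\E\big[\ip ux^{m-2}xx^T\big].
\]
We have $H(u)e=0$, and we apply \eqref{cayley} to the restriction of $H(u)$ to $V$. Write $s(u)$ for the resulting half-width.

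By exchangeability $F$ is a symmetric polynomial. So $F=\phi(p_1,\dots,p_m)$ for a polynomial $\phi$ in the power sums $p_j=\sum_au_a^j$. Define $q_u(t)=\sum_{j=1}^mj\,(\partial_j\phi)\,t^{j-1}$, with the derivatives of $\phi$ evaluated at the power sums of $u$. The chain rule gives
\begin{equation}\label{hess}
\partial_aF(u)=q_u(u_a),\qquad H(u)=\diag\big(q_u'(u_a)\big)_a+\sum_{j,l=1}^m(\partial_j\partial_l\phi)\,\nabla p_j\nabla p_l^T .
\end{equation}
The last sum has rank at most $m$.

The traceless symmetric operators on $V$ form the orthogonal sum of
\[
\mathcal D=\{J\diag(f)J:f\in V\}\quad\text{and}\quad\mathcal W=\{X=X^T:Xe=0,\ X_{aa}=0\text{ for all }a\}.
\]
These are non-isomorphic irreducible representations of $S_k$, of dimensions $d$ and $k(k-3)/2$ \citep{fulton}. Let $\mathcal M=\E_u\,\mathcal K(H(u))$, with $u$ uniform on the unit sphere of $V$.

\begin{lemma}\label{gap}
The operator $\mathcal M$ is scalar on $\mathcal D$ and on $\mathcal W$. Its eigenvalue on $\mathcal D$ exceeds its eigenvalue on $\mathcal W$ by at least $0.09\,\E s(u)^2$.
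\end{lemma}
\begin{proof}
Since $H(\Pi u)=\Pi H(u)\Pi^T$, the symmetric operator $\mathcal M$ commutes with $S_k$, and Schur's lemma gives the first claim. Denote projections by subscripts. Taking traces shows that the eigenvalues are $\E\norm{T_{\mathcal D}}_F^2/d$ and $\E\norm{T_{\mathcal W}}_F^2/\dim\mathcal W$. Fix $u$ with $s>0$.

The transform \eqref{cayley} maps $[z+s,\infty)$, $(-\infty,z-s]$ and $[z-s,z+s]$ into the first quadrant, the fourth quadrant and the left half of the unit circle. Each of these closed arcs contains at least $d/4$ eigenvalues of $U$. Every point of the circle is at an angle of at least $\pi/4$ from one of the arcs. Therefore $|\tr U|\le d\,(1-(1-\cos\frac\pi4)/4)$, and
\[
\norm T_F^2=s^2\big(d-|\tr U|^2/d\big)\ge0.141\,d\,s^2 .
\]

Next apply the same scalar function to the $k\times k$ matrix $H(u)$ and to the diagonal matrix in \eqref{hess}. Both results are unitary, and by the resolvent identity their difference has rank at most $m$. Its squared Frobenius norm is thus at most $4m$. The first result differs from $T/s$ by a combination of $I$ and $ee^T$, and the second is diagonal. Diagonal matrices and $ee^T$ are orthogonal to $\mathcal W$, so $\norm{T_{\mathcal W}}_F^2\le4ms^2$.

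As $k\ge100m\ge300$, it follows that $\norm{T_{\mathcal D}}_F^2/d\ge0.1s^2$ and $\norm{T_{\mathcal W}}_F^2/\dim\mathcal W\le0.01s^2$.
\end{proof}

\begin{lemma}\label{spread}
We have $\E s(u)^2\ge\gamma_m^2k^{-Cm}$.
\end{lemma}
\begin{proof}
Assume $\gamma_m>0$. Let $G(u)=\norm u^2\norm{\nabla F(u)}^2-\ip u{\nabla F(u)}^2$, a homogeneous polynomial of degree $2m$ on $V$. On the unit sphere it is the squared length of the tangential gradient $\nabla F-\ip u{\nabla F}u$. Integrating along a great circle shows that its maximum there is at least $(\gamma_m/(\pi m^2))^2$.

The coordinates of the tangential gradient are polynomials of degree at most $m+1$. On the sphere these polynomials form a rotation-invariant space of dimension at most $k^{m+1}$. Its reproducing kernel is constant on the diagonal, so each member $f$ satisfies $\max f^2\le k^{m+1}\E f^2$. Hence $\E G(u)\ge\gamma_m^2k^{-Cm}$.

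Write $u=g/\norm g$, with $g$ standard Gaussian in $V$. The inequality of \citet{carbery} states that $\Pr\big(|f(g)|\le t\,(\E f(g)^2)^{1/2}\big)\le CDt^{1/D}$ for a nonzero polynomial $f$ of degree $D$. Apply it to $G$. Since $\E G(g)\ge\E G(u)$ and $\Pr(\norm g^2>10k)\le0.1$, we obtain $G(u)\ge\gamma_m^2k^{-Cm}$ with probability at least $0.8$. Also $\Pr(|u_a-u_b|\le t)\le t\sqrt k$ for $a\neq b$, so
\begin{equation}\label{sep}
\Pr\big(\min_{a\ne b}|u_a-u_b|\ge k^{-4}\big)\ge0.9 .
\end{equation}
Fix $u$ in both events.

Let $\beta$ be the largest absolute coefficient of $q_u$ in degrees two and higher. By \eqref{hess}, the terms of degree zero and one contribute multiples of $e$ and $u$ to $\nabla F$, and these have no tangential component. So $\sqrt{G(u)}\le m\beta$.

The interval $[z-s,z+s]$ contains at least $d/2$ eigenvalues of $H(u)$. By \eqref{hess} and interlacing, it contains $q_u'(u_a)$ for at least $d/2-2m\ge m$ indices $a$. Lagrange interpolation at $m$ of these points bounds every coefficient of $q_u'-z$ by $sm(2k^4)^m$. So $\beta\le sk^{Cm}$. Thus $s\ge\gamma_mk^{-Cm}$ with probability at least $0.7$.
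\end{proof}

\begin{lemma}\label{lift}
Let $L_1,\dots,L_d$ be an orthonormal basis of $\mathcal D$, and let $L=J\diag(f_0)J$ for a unit vector $f_0\in V$. Then $\norm L_F^2=1-2/k$. Step 4 of \hs\ finds $f=\pm f_0$, with an eigenvalue gap of $(k-3)/(k(k-2))$. The eigenvalues of $N$ are the entries of $f_0$, with eigenvectors $(\pm Je_a,1/\sqrt k)$, where the sign is the one in $f=\pm f_0$.
\end{lemma}
\begin{proof}
Write $D_f=J\diag(f)J$. For $f,h\in V$ we have $D_fD_h=J\diag(f)\diag(h)J-fh^T/k$. Therefore
\[
\tr(D_fD_h)=(1-2/k)\ip fh,\qquad D_fD_h-D_hD_f=(hf^T-fh^T)/k .
\]
So $L_j=\sqrt{k/(k-2)}\,D_{h_j}$ for an orthonormal basis $(h_j)$ of $V$. Summing over $j$, the matrix in step 4 equals
\[
\frac{(k-3)f_0f_0^T+J}{k(k-2)} .
\]
If $f=f_0$, then $N$ is the matrix of $\diag(f_0)$ in the splitting of $\R^k$ into $V$ and the line through $e/\sqrt k$. In that splitting $e_a=(Je_a,1/\sqrt k)$. Replacing $f$ by $-f$ conjugates $N$ by the map that negates $V$.
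\end{proof}

\section{Concentration of the Embedding}\label{appC}
Write $x_i=\theta^i-e/k$.

\begin{lemma}\label{embed}
There is an absolute constant $C_0$ with the following property. Suppose that $k\ge4$, $\gamma>0$ and $\epsilon_0:=(k/(\gamma\lambda))^{C_0}\xi\le1$. With probability at least $1-1/(2n)$ there is $Q_0\in O(V)$ such that
\[
\max_i\norm{\sigma y_i-Q_0x_i}\le\epsilon_0\quad\text{and}\quad\rho(\hat\nu,Q_0\nu)\le\epsilon_0,
\]
where $\hat\nu$ is the empirical law of the points $\sigma y_i$.
\end{lemma}
\begin{proof}
Write $O_*(\xi)$ for a quantity bounded by $(k/(\gamma\lambda))^C\xi$ with $C$ independent of $C_0$. By taking $C_0$ large we may assume that all such quantities are small. Recall that $\sigma\ge\gamma/2$. We use three standard concentration bounds \citep{vershynin}, each of which fails with probability at most $n^{-2}$.

First, by the Vapnik--Chervonenkis inequality, the empirical law $\nu_n$ of the $x_i$ agrees with their true law on all halfspaces to within $C\sqrt{k\log n/n}$. The distance $W_1$ is the integral of the absolute difference of distribution functions, so $\rho(\nu_n,\nu)\le C\sqrt k\,\xi$. Testing against $t$ and $t^2$ shows that the sample mean $\bar x$ is $O_*(\xi)$ and that the sample covariance on $V$ is $\sigma^2(I+O_*(\xi))$.

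Let $J_n=I-ee^T/n$ and $X=J_n\Theta$, whose rows are $x_i-\bar x$. The eigenvalues of $\E\theta\theta^T$ are $\sigma^2$ and $1/k\ge\sigma^2$. So the $d$th singular value of $X$ and the $k$th singular value of $\Theta$ are at least $\sigma\sqrt n/2$. Hence $J_nP=XB\Theta^T$ has rank $d$, and its $d$th singular value is at least $n\lambda\sigma^2/4$. Let the columns of $W_0$ be its $d$ leading right singular vectors.

Let $E=A-P$. The second bound is $\norm E\le C\sqrt n$. The third, from Hoeffding's inequality, is that every row of $EW_0$ has norm at most $C\sqrt{k\log n}$.

Let $\hat U\Sigma W^T$ be the rank-$d$ truncated singular value decomposition of $J_nA$. The diagonal entries of $\Sigma$ are at least $n\lambda\sigma^2/8$. By Wedin's theorem, $\norm{W-W_0O}\le C/(\sqrt n\lambda\sigma^2)$ for some orthogonal $O$. The rows of $E$ have norm at most $\sqrt n$. So the rows of $EW$, and hence those of $J_nEW$, have norm at most $C(\sqrt{k\log n}+1/(\lambda\sigma^2))$. Now
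\[
\sqrt n\,\hat U=X\big(\sqrt n\,B\Theta^TW\Sigma^{-1}\big)+\sqrt n\,J_nEW\Sigma^{-1}.
\]
Thus $y_i=M(x_i-\bar x)+O_*(\xi)$ for a linear map $M$ of $V$, uniformly in $i$. Since $\frac1n\sum_iy_iy_i^T=I$, all singular values of $\sigma M$ are $1+O_*(\xi)$. Let $Q_0$ be its orthogonal polar factor. This gives the first claim, and the second follows from it and the bound on $\rho(\nu_n,\nu)$.
\end{proof}

\section{Proofs of the Main Theorems}\label{appD}
\begin{proof}[Proof of Theorem~\ref{main}]
Work on the event of Lemma~\ref{embed}. Multiplying the points by $\sigma$ does not change $\hat Q$. After this scaling, the computed objective at $Q$ is within $O(\epsilon_0)$ of
\[
\max_{r\in Q\Phi}\rho(R_rQ_0\nu,Q_0\nu)=\max_{r\in Q_0^TQ\Phi}\ell(R_r),
\]
because the net of directions contributes only $O(1/n)$. This quantity is $O(1/n)$ at the net point nearest to $Q_0$, so it is $O(\epsilon_0)$ at $\hat Q$. By Theorem~\ref{stable}, $Q_0^T\hat Q$ is within $(k/\gamma)^C\epsilon_0$ of some $g\in\pm S_k$. Hence $\norm{\sigma\hat Q^Ty_i-g^Tx_i}\le(1+(k/\gamma)^C)\epsilon_0$ for every $i$.
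\end{proof}

\begin{proof}[Proof of Corollary~\ref{theta}]
Let $Y=\pm\sigma Z\Pi$ be entrywise within $\epsilon$ of $\Theta-ee^T/k$. Its largest entry is at least $2/k-\epsilon$ and its smallest is at least $-1/k-\epsilon$, so the sign rule selects the sign of $Y$. Let $b=k|\min_{i,a}Y_{ia}|$. Then $|b-1|\le k(\epsilon+\theta_{\min})\le3/8$ and $\hat\Theta\Pi=ee^T/k+Y/b$. The error is at most $(\epsilon+|b-1|)/b\le2k(\epsilon+\theta_{\min})$.

For the second claim, \eqref{test} gives $\gamma\ge p/k$. With probability at least $1-2(1-p)^n\ge1-1/n$, the matrix $\Theta$ has a zero entry and an entry of at least $3/k$. Now apply Theorem~\ref{main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fast}]
Here $O_*(\xi)$ denotes a quantity bounded by $(k^m/(\gamma_m\lambda))^{C'}\xi$, with $C'$ independent of the constant in the theorem. We may again assume that these quantities are small. Since $\gamma\ge\gamma_m/m$, Lemma~\ref{embed} holds with $\epsilon_0=O_*(\xi)$. The vectors $\hat v_a$ are unchanged by scaling the input, and the algorithm is equivariant in distribution under $O(V)$. So we may replace $y_i$ by $\sigma Q_0^Ty_i$.

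These points have norm at most $2$. Their empirical $m$th moment in any unit direction therefore differs from that of $\nu$ by at most $m2^m\epsilon_0$. By polarization, $\norm{\hat H(u)-H(u)}\le C^m\epsilon_0$ for all unit $u$.

The map $T$ is Lipschitz in the spectral norm with an absolute constant. Indeed, $z$ and $s$ are $1$-Lipschitz in $H$ by Weyl's inequality. The expression $sU=sI+2\mathrm is^2(H-z-\mathrm is)^{-1}$ has bounded derivatives in $(H,z,s)$ for $s>0$, and it tends to zero with $s$. Also $\norm{T(H(u))}\le2$. Together with Hoeffding's inequality for the $n$ random directions, this shows that the operator in step 2 equals $\mathcal M+O_*(\xi)$, except with probability $n^{-2}$.

By Lemmas~\ref{gap} and~\ref{spread} and the Davis--Kahan theorem, the span of $L_1,\dots,L_d$ is within $O_*(\xi)$ of $\mathcal D$. So an orthogonal map within $O_*(\xi)$ of the identity carries this span onto $\mathcal D$. It sends the $L_j$ to an orthonormal basis of $\mathcal D$, and it sends each draw of $L$ to $J\diag(f_0)J$ with $f_0$ uniform on the unit sphere of $V$. By the eigenvalue gap in Lemma~\ref{lift}, each computed $N$ is within $O_*(\xi)$ of an exact matrix described in that lemma.

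By \eqref{sep}, except with probability $10^{-n}$, one of these exact matrices has all its eigenvalue gaps at least $k^{-4}$. The exact matrix corresponding to the selected $N$ then has gaps at least $k^{-4}/2$. A second application of the Davis--Kahan theorem shows that, after relabelling,
\[
(\hat v_a,t_a)=(\pm Je_a,1/\sqrt k)+O_*(\xi),
\]
with one common sign. Since $\ip{Je_a}{x_i}=\Theta_{ia}-1/k$, the scores are $O_*(\xi)$-accurate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sq}]
Let $w$ be uniform on the unit sphere of $V$, and let $\pi_d$ be the density of $\sqrt d\ip w{v_1}$. On $[-1,1]$ this density is bounded below and has a bounded derivative, uniformly for large $d$. Fix a smooth function $b$ supported in $[-1,1]$ with $\int b=1$. Set $h=c_mb^{(m)}/\pi_d$, with $c_m$ small enough that $|h|\le1$ and $h$ is $1$-Lipschitz. Integration by parts shows that $h$ is orthogonal in $L^2(\pi_d)$ to all polynomials of degree less than $m$, and that $|\ip h{t^m}|=c_mm!$. In particular $\norm h$ is bounded below in terms of $m$. Below we decrease $c_m$ as needed.

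Let $x=w'/k$, where $w'$ has density
\[
1+\frac1k\sum_{a=1}^kh\big(\sqrt d\ip w{v_a}\big)
\]
with respect to the uniform law. Then $e/k+x$ lies in the simplex and is exchangeable.

We use standard facts on spherical harmonics \citep{atkinson}. Let $N_j$ be the dimension of the space of harmonics of degree $j$. It increases with $j$, and $N_m\ge c_mk^m$. Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$. For $f\in L^2(\pi_d)$, let $f_j$ be its coefficients in the orthonormal polynomials of $\pi_d$. The Funk--Hecke formula gives
\[
\E f\big(\sqrt d\ip{w'}u\big)-f_0=\frac1k\sum_a\sum_{j\ge m}h_jf_jP_j(\ip u{v_a}).
\]
The right side has mean zero over $u$. At $u=v_1$ it equals $\frac1k\sum_{j\ge m}h_jf_j\,(1+dP_j(-1/d))$. Laplace's formula reads $P_j(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform unit vector in $\R^{d-1}$. It gives $|P_j(-1/d)|\le Cd^{-3/2}$ for all $j\ge3$, so each factor $1+dP_j(-1/d)$ is at least $1/2$ for large $k$. Taking $f=h$ now gives $\gamma\ge c_mk^{-5/2}$. Taking $f(t)=t^m$ gives $\gamma_m\ge c_mk^{-1-3m/2}\ge c_mk^{-2m}$.

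Now fix a query, viewed as a function $\chi$ on the unit sphere with $|\chi|\le1$ and harmonic components $\chi^{(j)}$. By the Funk--Hecke formula,
\[
\E\big[\chi(w)\,h(\sqrt d\ip wv)\big]=\sum_{j\ge m}h_jN_j^{-1/2}\chi^{(j)}(v).
\]
For uniform $v$ this has mean square at most $1/N_m$. By convexity, $\E\chi(Qw')-\E\chi(w)$ also has mean square at most $1/N_m$ over $Q$.

Run the algorithm with every query answered by $\E\chi(w)$. Its queries and its output are then independent of $Q$. By Chebyshev's inequality, all these answers are valid except with probability $q/(\tau^2N_m)$. An output independent of $Q$ succeeds with probability at most $2ke^{-d/8}$, which is at most $1/4$ for large $k$. Success probability $1/2$ therefore requires $q/\tau^2\ge N_m/4$.
\end{proof}

\end{document}
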